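# The Strength of Weak Learnability in Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

In supervised learning, an efficient algorithm that always beats random guessing can be boosted to any accuracy. The usual proofs fail for semi-supervised learning. They reweight examples according to their labels, so each unlabeled example handed to the weak learner costs a label.

We prove that weak and strong learning are nevertheless equivalent in the compatibility model of Balcan and Blum. In its basic form, this model has a fully compatible target and allows $\mathrm{poly}(k,1/\tau)$ labels when at most $2^k$ hypotheses have incompatibility at most a slack $\tau$. We convert any polynomial-time learner with this budget and advantage $\tau^a/\mathrm{poly}(k)$, for a constant $a<1$, into a polynomial-time improper learner of arbitrary accuracy. More precisely, advantage $\gamma$ at slack $\tau$ gives arbitrary accuracy at every slack above $\tau/(2\gamma)$. This threshold is exact unless NP = RP. We also characterize efficient learnability in the model by the ability to refute random labels.

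For the smaller label budget given by $\epsilon$-covers, the answer changes. Learners that produce weakly useful predictors can still be boosted. Ordinary weak learners cannot: for every prime $q$ we construct a problem on which error $1/q+\epsilon$ is efficiently attainable within this budget, while no constant error below $1/q$ is, unless NP = RP.

Additional Key Words and Phrases: Semi-Supervised Learning, Boosting, Value of Unlabeled Data, Cover Bounds, Uniform Convergence Bounds, Refutation.

## 1. INTRODUCTION

Balcan and Blum [2010] explain the value of unlabeled data through a notion of *compatibility* between hypotheses and distributions. Unlabeled examples reveal which hypotheses in a class $\mathcal C$ are nearly compatible, and labels are needed only to choose among those. They call an algorithm an efficient $\mathrm{PAC_{SSL}}$ learner if it realizes this saving, up to a polynomial, in polynomial time. Their first open question asks which classes and compatibility notions admit such an algorithm.

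For supervised learning, the basic structural fact about efficient learnability is the theorem of Schapire [1990]: it suffices to do slightly better than chance. We ask whether the same is true when labels are scarce and unlabeled data is plentiful.

There are two reasons to expect that it is not. Suppose that a weak learner needs ten labeled examples and a million unlabeled ones. In its second round, a booster asks it to learn a distribution concentrated on the mistakes of the first hypothesis. Sampling that distribution requires knowing which examples are mistakes, so the million unlabeled examples must all be labeled. In addition, the weak learner saves labels only on distributions that rule out most hypotheses, and the reweighted distribution may rule out none.

### 1.1 Our Contribution

We overcome both difficulties by never giving the weak learner the reweighted distribution. We run it on a mixture of the *original* distribution and the uniform distribution on a short list of reweighted examples. Unlabeled data from this mixture costs no further labels. The original distribution keeps the set of compatible hypotheses small, so the learner's label budget does not grow with the list. We can therefore make the list longer than the budget, which forces the learner to predict entries whose labels it has not seen. To classify a new point, we hide it in the list and run the learner again.

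We also determine where this argument stops. The advantage must exceed the slack, imperfect compatibility has a cost, and the label budget cannot be replaced by the cover bound. Unless NP = RP, no other booster avoids these three restrictions.

### 1.2 Summary of Main Results

The target is fully compatible except in item (3).

1. **Equivalence** (Theorem 8). For finite classes, efficient $\mathrm{PAC_{SSL}}$ learning is equivalent to weak learning with advantage $\tau^a/\mathrm{poly}(k)$, $a<1$, and to refuting random labels. Every efficient learner can be replaced by one that needs only the unlabeled sample size of the statistical bound, up to a constant factor. The new learner also handles any other test distribution compatible with the target, given labels from it.

2. **An exact threshold** (Corollary 7, Theorem 15). Advantage $\gamma$ at slack $\tau$ can be boosted at every slack above $\tau/(2\gamma)$. Unless NP = RP, this fails in general at every smaller slack, and item (1) fails for $a=1$.

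3. **Extensions** (Corollaries 9–11). The booster applies to infinite classes measured by their expected number of labelings. For a target of incompatibility $t$, it reaches error $\epsilon$ at slack $O((t/\epsilon+\tau)/\gamma)$. The factor $1/\epsilon$ is needed unless NP = RP (Theorem 16).

4. **Cover bounds** (Theorems 12 and 17). At the cover bound, strong learning is equivalent to finding weakly useful predictors. Unless NP = RP, it does not follow from reaching any fixed positive error.

Our boosters output hypotheses outside $\mathcal C$. The separations use compatibility notions constructed for the purpose.

### 1.3 Structure of this Paper

Section 2 gives definitions. Sections 3 and 4 prove the boosting theorems for uniform convergence bounds and for cover bounds. Section 5 proves the separations. Section 6 discusses earlier work, including the sources of our techniques, and Section 7 concludes. Appendix A states the published results that we use.

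## 2. A FORMAL FRAMEWORK

An *instance* is a distribution $D$ on a space $\mathcal X$ together with a target $c^*\in\mathcal C$. A learner may draw labeled and unlabeled examples from $D$. The error of $h$ is $err_D(h)=\Pr_{x\sim D}[h(x)\ne c^*(x)]$. For a list $Z$ of points, $\overline Z$ is the distribution of a uniformly chosen entry.

A *compatibility notion* is a function $\chi:\mathcal C\times\mathcal X\to[0,1]$. We write
$$unl_D(f)=\mathbf E_{x\sim D}[1-\chi(f,x)],\qquad \mathcal C_D(\tau)=\{f\in\mathcal C: unl_D(f)\le\tau\},$$
and call $\tau$ the *slack*. The instance is *fully compatible* if $unl_D(c^*)=0$. If $D'=\beta D+(1-\beta)P$ for a distribution $P$ and $\beta>0$, then $unl_{D'}\ge\beta\, unl_D$. Hence
$$\mathcal C_{D'}(\tau)\subseteq\mathcal C_D(\tau/\beta).\tag{1}$$

When discussing polynomial time, we consider families of pairs $(\mathcal C,\chi)$ with $n=\log_2|\mathcal C|$ and examples of $\mathrm{poly}(n)$ bits. Hypotheses are circuits. An algorithm with prescribed resource bounds is stopped when it reaches them, and then returns the zero function. The notation $\tilde O$ hides factors polylogarithmic in the parameters other than $n$.

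**DEFINITION 1** [Balcan and Blum 2010, Definition 7]. *The pair $(\mathcal C,\chi)$ is* efficiently $\mathrm{PAC_{SSL}}$-learnable *if there is an algorithm with the following guarantee on every fully compatible instance. Given $\epsilon$ and $\delta$, it runs in time $\mathrm{poly}(n,1/\epsilon,1/\delta)$. With probability at least $1-\delta$, it uses $\mathrm{poly}(\log|\mathcal C_D(\epsilon)|,1/\epsilon,1/\delta)$ labels and has error at most $\epsilon$.*

Here $\epsilon$ serves as both accuracy and slack. To define weak learning we separate the two roles.

**DEFINITION 2.** *A* weak learner *receives a slack $\tau\in(0,1)$ and an integer $k\ge1$. It uses $\mathrm{poly}(k,1/\tau)$ labels and $\mathrm{poly}(n,k,1/\tau)$ time. It has* advantage *$\gamma=\gamma(\tau,k)$ if its expected error is at most $1/2-\gamma$ on every fully compatible instance with $|\mathcal C_D(\tau)|\le2^k$.*

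The next task does not require a hypothesis at all.

**DEFINITION 3.** *A* refuter *has the inputs, the access to examples and the resources of a weak learner. It also receives a list of $M=\mathrm{poly}(k,1/\tau)$ points, each with a bit. On every fully compatible instance with $|\mathcal C_D(\tau)|\le 2^k$, and for every list of points $x$ with $\chi(c^*,x)=1$, it must accept*

- *with probability at least $2/3$ if the bits are the labels under $c^*$, and*
- *with probability at most $1/3$ if the bits are independent fair coins.*

Finally, an *$r$-cover* of $\mathcal F\subseteq\mathcal C$ is a set of Boolean functions such that each $f\in\mathcal F$ disagrees with one of them on $D$-mass at most $r$. Covers can be far smaller than $\mathcal F$, and the logarithm of their size bounds the number of labels needed [Balcan and Blum 2010, Theorem 13].

**DEFINITION 4.** *An algorithm* works at the cover bound *if, given $(\epsilon,\sigma,\delta,k)$, it uses $\mathrm{poly}(k,1/\epsilon,1/\sigma,1/\delta)$ labels and time polynomial in these quantities and $n$. For some constant $b\ge1$, it must succeed with probability at least $1-\delta$ on every fully compatible instance for which $\mathcal C_D(\sigma)$ has an $(\epsilon/2)^b$-cover of size at most $2^k$.*

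*The algorithm is* strong *if success means error at most $\epsilon$. It is* weakly useful *if success means that, whenever both labels have probability at least $\epsilon$, its output satisfies*
$$\Pr[h=1\mid c^*=1]-\Pr[h=1\mid c^*=0]\ge(\epsilon/2)^b.$$

The term "weakly useful" comes from Blum and Mitchell [1998].

## 3. BOOSTING AT UNIFORM CONVERGENCE BOUNDS

### 3.1 The Booster

We begin with a form of the standard argument that combines boosting with sample compression [Freund 1995]. Its sample size does not depend on how complicated the weak hypotheses are.

Fix $\epsilon,\delta\in(0,1)$. A distribution on the entries of a sample $S$ of size $N$ is *smooth* if no entry has mass above $4/(\epsilon N)$. A *rule* is a map $H$ that takes a random seed $\omega$ and a list $Z$ of $M$ labeled examples to a hypothesis. It has *edge $\theta$ on $S$* if, for every smooth $P$,
$$\mathbf E_{\omega,\,Z\sim P^M}\big[err_P(H(\omega,Z))\big]\le \tfrac12-\theta.$$

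**LEMMA 5.** *Given a rule and $\theta\in(0,1/2]$, there is an algorithm that draws $\tilde O(1/\theta^3)$ seeds and, independently, a labeled sample $S$ from a distribution $Q$, of size $N$ with $2M/\epsilon\le N=\tilde O(M/(\theta^2\epsilon))$. Its output $h$ satisfies*
$$\Pr[\text{the rule has edge }\theta\text{ on }S\text{ and }err_Q(h)>\epsilon]\le\delta.$$
*Its running time is polynomial in $N$ and the time needed to sample and evaluate the rule.*

PROOF. Run smooth boosting (Theorem 18) on $S$, with advantage $\theta/2$ and training error $\epsilon/4$. This takes $T=O(\theta^{-2}\log(4/\epsilon))$ rounds and uses only smooth distributions.

In a round with distribution $P$, try fresh seeds and lists $Z\sim P^M$ until the rule gives a hypothesis of $P$-error at most $1/2-\theta/2$. If the rule has edge $\theta$, Markov's inequality shows that a trial fails with probability at most $(1-2\theta)/(1-\theta)\le1-\theta$. Allow $\lceil\ln(2T/\delta)/\theta\rceil$ trials per round, and let $R$ be the total number allowed. All rounds then succeed except with probability $\delta/2$. When they do, the majority vote makes at most $\epsilon N/4$ mistakes on $S$.

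Choose $N\ge3$ of the stated order so that
$$N\ge\frac{16}{\epsilon}\Big(TM\ln N+T\ln R+\ln\frac2\delta\Big).$$
Condition on the $R$ seeds. The vote is specified by $T$ seed indices and $TM$ positions in $S$, which can be chosen in at most $(RN^M)^T$ ways. For each fixed choice, at least $N/2$ examples are independent of the vote. If the vote has $Q$-error above $\epsilon$, it makes at most $\epsilon N/4$ mistakes on those examples with probability at most $e^{-\epsilon N/16}$. The union bound gives total probability at most $\delta/2$. □

We now build a rule from a semi-supervised learner. The statement does not involve $\mathcal C$ or $\chi$.

**THEOREM 6.** *Let $W$ be an algorithm that uses at most $m\ge1$ labeled examples and any number of unlabeled ones. Let $0\le\beta<2\gamma\le1$, put $\theta=(2\gamma-\beta)/4$, and let $M\ge m/\theta$ be an integer. For a list $Z$, put*
$$D_Z=\beta D+(1-\beta)\overline Z.$$
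*Call a sample $S$* good *if, for every smooth $P$ on $S$, the expected error of $W$ on the instance $(D_Z,c^*)$, averaged over $Z\sim P^M$, is at most $1/2-\gamma$.*

*There is an algorithm that draws a labeled sample $S$ from $Q$ of the size $N$ in Lemma 5, together with $\tilde O(m/\theta^3)$ labeled examples and further unlabeled examples from $D$. Its output $h$ satisfies*
$$\Pr[S\text{ is good and }err_Q(h)>\epsilon]\le\delta.$$
*Its running time is polynomial in $N$ and the running time of $W$. If $\beta=0$, it draws nothing from $D$.*

PROOF. By Lemma 5, it suffices to give a rule that has edge $\theta$ on every good sample and whose seed contains at most $m$ labels.

*The seed.* The seed contains the random bits of $W$ and an independently prepared answer to each request that $W$ might make. There are $m$ answers for labeled requests, and as many for unlabeled requests as the running time of $W$. With probability $\beta$, an answer is a fresh example from $D$, labeled only if the request is labeled. Otherwise it is a uniformly random index in $\{1,\dots,M\}$. The seed also contains an independent uniform index $J\in\{1,\dots,M\}$.

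*The hypothesis.* On input $x$, the hypothesis $H(\omega,Z)$ acts as follows.

1. If $J$ is one of the answers prepared for labeled requests, output $0$.
2. Otherwise, form $Z'$ by replacing the $J$th point of $Z$ with $x$.
3. Run $W$ with the prepared answers, reading an index $i$ as the $i$th entry of $Z'$. Evaluate the resulting hypothesis at $x$.

Because of step 1, the label of $x$ is never needed. Evaluating the hypothesis draws no new examples.

*The edge.* Let $S$ be good and $P$ smooth. Draw $Z\sim P^M$, $x\sim P$ and the seed independently, and form $Z'$. Then $Z'$ has distribution $P^M$ and is independent of the whole seed, including $J$.

For the analysis, let $h'$ be the output of $W$ on the prepared answers when the true labels of all entries of $Z'$ are available. Given $Z'$, this is a faithful run of $W$ on $(D_{Z'},c^*)$. Therefore
$$(1-\beta)\,\mathbf E\big[err_{\overline{Z'}}(h')\big]\le\mathbf E\big[err_{D_{Z'}}(h')\big]\le\tfrac12-\gamma.$$
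The pair $(Z',h')$ is independent of $J$, and $x$ is the $J$th entry of $Z'$. It follows that
$$\Pr[h'(x)\ne c^*(x)]=\mathbf E\big[err_{\overline{Z'}}(h')\big]\le\frac{1/2-\gamma}{1-\beta}\le\frac12-2\theta.$$
Finally, $H(\omega,Z)(x)=h'(x)$ unless step 1 applies, which has probability at most $m/M\le\theta$. So the rule has edge $\theta$. □

### 3.2 Finite Hypothesis Spaces

**COROLLARY 7.** *Suppose that $W$ uses $m$ labels and has expected error at most $1/2-\gamma$ on every fully compatible instance $(D',c^*)$ with $|\mathcal C_{D'}(\tau)|\le2^k$. Let $\sigma>\tau/(2\gamma)$ and $\theta=(2\gamma-\tau/\sigma)/4$.*

*If $|\mathcal C_D(\sigma)|\le2^k$ and $unl_D(c^*)=unl_Q(c^*)=0$, then the booster reaches $Q$-error $\epsilon$ with probability at least $1-\delta$. It uses $\tilde O(m/\theta^3)$ labels from $D$ and $\tilde O(m/(\theta^3\epsilon))$ labels from $Q$.*

PROOF. Take $\beta=\tau/\sigma$ and $M=\lceil m/\theta\rceil$. Almost surely, $\chi(c^*,x)=1$ for all $x\in S$. For every list $Z$ from $S$, the instance $(D_Z,c^*)$ is then fully compatible, and $|\mathcal C_{D_Z}(\tau)|\le2^k$ by (1). Thus $S$ is good. □

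Our main theorem follows.

**THEOREM 8.** *For a family of pairs $(\mathcal C,\chi)$ with $\mathcal C$ finite, the following are equivalent.*

*(i) It is efficiently $\mathrm{PAC_{SSL}}$-learnable.*

*(ii) It has a weak learner with advantage $\tau^a/p(k)$, for some constant $a\in[0,1)$ and some polynomial $p\ge2$.*

*(iii) It has a refuter.*

*(iv) There is an algorithm that, given $(\epsilon,\sigma,\delta,k)$, reaches $Q$-error $\epsilon$ with probability at least $1-\delta$ whenever $|\mathcal C_D(\sigma)|\le2^k$ and $unl_D(c^*)=unl_Q(c^*)=0$. For some $K=\mathrm{poly}(k,1/\sigma)$, it runs in time $\mathrm{poly}(n,K,1/\epsilon,\log(1/\delta))$ and uses*

- *$O\big((n+\log(1/\delta))/\sigma\big)$ unlabeled examples from $D$,*
- *$\tilde O(K)$ labeled examples from $D$, and*
- *$\tilde O(K/\epsilon)$ labeled examples from $Q$.*

PROOF. We first show that it suffices to establish (iv) without its bound on unlabeled examples. Let $U$ be a sample of $u=\lceil8\ln(2|\mathcal C|/\delta)/\sigma\rceil$ points from $D$. A function with $unl_D(f)>\sigma$ has $unl_{\overline U}(f)\le\sigma/2$ with probability at most $e^{-u\sigma/8}$. So $\mathcal C_{\overline U}(\sigma/2)\subseteq\mathcal C_D(\sigma)$ except with probability $\delta/2$. Also, $unl_{\overline U}(c^*)=0$ almost surely.

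We may therefore run the algorithm with $(\overline U,\sigma/2,\delta/2)$ in place of $(D,\sigma,\delta)$. To supply its labeled draws from $\overline U$, choose their positions before drawing $U$, and draw the examples at those positions with labels.

*(i) implies (ii).* Run the learner with $\epsilon=\min(\tau,1/8)$ and $\delta=1/8$. Stop it if it exceeds the label bound corresponding to $|\mathcal C_D(\epsilon)|\le2^k$. Its expected error is at most $1/4$.

*(ii) implies (iv).* Choose $\tau=1/\mathrm{poly}(k,1/\sigma)$ with $\tau^{1-a}\le\sigma/p(k)$. The advantage $\gamma=\tau^a/p(k)$ then satisfies $\tau/\sigma\le\gamma$. Apply Corollary 7, where $\theta\ge\gamma/4$ and $m=\mathrm{poly}(k,1/\sigma)$.

*(iv) implies (i).* For $k=1,2,4,\dots$, run the algorithm with $Q=D$, slack $\epsilon$, accuracy $\epsilon/4$ and failure probability $\delta/2$. Test its output on $O(\epsilon^{-1}\log(4k/\delta))$ fresh labeled examples. Halt if the empirical error is at most $\epsilon/2$, or if $k\ge n$.

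Except with probability $\delta/(4k)$, the test accepts a hypothesis of error at most $\epsilon/4$ and rejects one of error above $\epsilon$. These probabilities sum to at most $\delta/2$. So with probability at least $1-\delta$, we halt with error at most $\epsilon$, no later than the first $k\ge\log_2|\mathcal C_D(\epsilon)|$.

*(iv) implies (iii).* Let $N$ be the number of labels from $Q$ used when $(\epsilon,\sigma,\delta)=(1/8,\tau,1/3)$, and put $M=8N+100$. Run the algorithm with $Q$ uniform on the list, treating the bits as labels. Accept if its output disagrees with at most $M/8$ of the bits.

True labels are accepted with probability at least $2/3$. If the bits are random, at least $7M/8$ of them are never read and are independent of the output. Hoeffding's inequality then bounds the acceptance probability by $1/3$.

*(iii) implies (iv).* We use a hybrid argument, as in [Vadhan 2017]. Define a rule whose seed contains the random bits and the examples from $D$ for one run of the refuter at slack $\sigma$. The seed also contains a uniform index $J$ and fair bits $y_J,\dots,y_M$.

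On input $x$, the rule replaces the $J$th point of $Z$ with $x$. It gives the refuter the true labels before position $J$, and the bits $y_J,\dots,y_M$ from there on. It predicts $y_J$ if the refuter accepts, and $1-y_J$ otherwise.

Let $P$ be supported on points with $\chi(c^*,x)=1$. Let $p_i$ be the acceptance probability on a list from $P^M$ whose first $i$ bits are true labels and whose other bits are random. Given $J=i$, the prediction is correct with probability $1/2+p_i-p_{i-1}$. Since $p_M-p_0\ge1/3$, the rule has edge $1/(3M)$ on almost every sample from $Q$. Apply Lemma 5. □

**Interpretation:** To show that a pair is efficiently learnable, one need not find a compatible hypothesis, or even an accurate one. Any efficient test that accepts the true labels of a short list and usually rejects random labels is enough. For example, feasibility of a convex relaxation can serve as the test, with no rounding procedure.

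With $\sigma=\epsilon$, the unlabeled sample size in (iv) matches the statistical bound of [Balcan and Blum 2010, Theorem 4] up to a constant factor. Thus unlabeled data beyond that amount never makes an otherwise intractable pair efficiently learnable.

### 3.3 Other Label Budgets

For an infinite class $\mathcal F$, let $\mathcal F[N,D]$ be the expected number of labelings that $\mathcal F$ induces on $N$ points from $D$. This is the measure used in [Balcan and Blum 2010, Theorem 8], for instance for large-margin separators.

**COROLLARY 9.** *Suppose that $W$ uses $m$ labels and has expected error at most $1/2-\gamma$ on every fully compatible instance with $\mathcal C_{D'}(\tau)[2m,D']\le4^k/\delta$. Then there is $N=\tilde O(m/(\gamma^3\epsilon))$ such that the booster reaches error $\epsilon$, with probability at least $1-2\delta$, on every fully compatible instance with $\mathcal C_D(\tau/\gamma)[N,D]\le2^k$. It uses $\tilde O(m/(\gamma^3\epsilon))$ labels.*

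PROOF. Take $Q=D$, $\beta=\gamma$ and $M=\lceil4m/\gamma\rceil$, and let $\mathcal F=\mathcal C_D(\tau/\gamma)$. By Markov's inequality, with probability at least $1-\delta$ the class $\mathcal F$ induces at most $2^k/\delta$ labelings of $S$. Suppose that it does, and let $Z$ be any list from $S$.

A sample of $2m$ points from $D_Z$ consists of points of $S$ and at most $2m\le N$ independent points from $D$. Hence $\mathcal F[2m,D_Z]\le(2^k/\delta)\,2^k$. By (1), $S$ is good. □

Next we allow a target that is not fully compatible.

**COROLLARY 10.** *Suppose that $W$ uses $m$ labels and has expected error at most $1/2-\gamma$ on every instance with $|\mathcal C_{D'}(unl_{D'}(c^*)+\tau)|\le2^k$. Let $t=unl_D(c^*)$ and*
$$\sigma=\frac{17}{\gamma}\max\Big(\frac t\epsilon,\tau\Big).$$
*If $|\mathcal C_D(\sigma)|\le2^k$, the booster reaches error $\epsilon$ with probability at least $1-2\delta$, using $\mathrm{poly}(m,1/\gamma,1/\tau,1/\epsilon,\log(1/\delta))$ labels.*

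PROOF. Apply Theorem 6 with $Q=D$, with $3\gamma/4$ in place of $\gamma$, and with $\beta=\gamma$. Then $\theta=\gamma/8$. Take $M=\lceil8m/\gamma+3\ln(4/(\gamma\delta))/\tau\rceil$, and put $t'=\max(t,\epsilon\tau)$.

Since $N\ge M/\epsilon$, a Chernoff bound gives $unl_{\overline S}(c^*)\le2t'$ except with probability $\delta$. In that event, every smooth $P$ has $unl_P(c^*)\le8t'/\epsilon$. A second Chernoff bound gives $unl_{\overline Z}(c^*)\le16t'/\epsilon$, except with probability $\gamma/4$ over $Z\sim P^M$.

For such $Z$ we have $unl_{D_Z}(c^*)+\tau\le17t'/\epsilon=\beta\sigma$, so (1) shows that the guarantee of $W$ applies. The expected error of $W$, averaged over $Z$, is therefore at most $1/2-3\gamma/4$. Thus $S$ is good. □

Finally, setting $\beta=0$ gives a statement about the ordinary PAC model.

**COROLLARY 11.** *Suppose that a polynomial-time algorithm with $m$ labels and access to unlabeled data has expected error at most $1/2-\gamma$ for every distribution and every target in $\mathcal C$. Then $\mathcal C$ is PAC-learnable from $\tilde O(m/(\gamma^3\epsilon))$ labels and no unlabeled data, in time polynomial in this number and $n$.*

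PROOF. Every sample is good in Theorem 6 with $\beta=0$. □

## 4. BOOSTING AT $\epsilon$-COVER BOUNDS

Cover size is not controlled by (1). Hypotheses that are nearly identical under $D$ can differ arbitrarily on $Z$, so the label budget on $D_Z$ can grow with the length of the list.

A weakly useful learner lets us avoid lists, because it makes progress even on a region whose labels are unbalanced. We use boosting by branching programs [Mansour and McAllester 2002; Kalai 2004], and again mix in the original distribution.

**THEOREM 12.** *A pair $(\mathcal C,\chi)$ has a strong algorithm at the cover bound if and only if it has a weakly useful algorithm at the cover bound.*

PROOF. If both labels have probability at least $\epsilon$, a hypothesis of error $\epsilon/4$ has gap at least $1/2$ in Definition 4. This proves one direction, after increasing $b$.

For the other, let $W$ be weakly useful with exponent $b$. Put
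$$\epsilon'=\frac{\epsilon}{32},\quad \alpha=\Big(\frac{\epsilon'}2\Big)^b,\quad \beta=\frac{\alpha\epsilon'}{12},\quad \Delta=2\epsilon\Big(\frac{\alpha\epsilon'}4\Big)^2,\quad B=1+\Big\lceil\sqrt{2/\Delta}\Big\rceil,\quad \lambda=\frac{\epsilon}{4B}.$$
We reach error $3\epsilon$ whenever $\mathcal C_D(\sigma)$ has an $\alpha\lambda$-cover of size at most $2^k$. This suffices, since $\alpha\lambda$ is at least a fixed power of $\epsilon/2$.

*The algorithm.* Maintain a partition $\Pi$ of $\mathcal X$ into at most $B$ cells, starting with one cell. Repeat the following $\lceil1/\Delta\rceil$ times.

1. For each cell $A$, run $W$ with parameters $\epsilon'$, $\beta\sigma$ and $k$ on $D_A=\beta D+(1-\beta)D(\cdot\mid A)$. Use rejection sampling, with a cutoff that suffices with high probability when $D(A)\ge\lambda$. Split $A$ by the output of $W$, or leave it whole if sampling fails. Call the result $\Pi'$.
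2. Use fresh labels to estimate $\mathbf E[c^*\mid\Pi']$ within $\sqrt{\Delta/8}$ in $L_2(D)$, by taking an empirical mean in each cell. Round to the nearest multiple of $1/(B-1)$, obtaining a function $F$. Replace $\Pi$ with the level sets of $F$.

Finally, threshold each of the functions $F$ at $1/2$, and choose among them by validation to within $\epsilon$.

The partitions are computed by branching programs of polynomial size. Each labeled request of $W$ costs $\tilde O(1/\lambda)$ labels, so the label budget is met. We divide the failure probability among the steps and assume that all of them succeed.

*Progress.* Let $p_A=\Pr[c^*=1\mid A]$ and
$$V(\Pi)=\mathbf E\big[(c^*-\mathbf E[c^*\mid\Pi])^2\big]=\sum_A D(A)\,p_A(1-p_A).$$
Call $A$ *active* if $D(A)\ge\lambda$ and $\min(p_A,1-p_A)\ge\epsilon/16$. Inactive cells contribute at most $B\lambda/4+\epsilon/16=\epsilon/8$ to $V$. So if $V(\Pi)>\epsilon/4$, the active cells have total mass at least $\epsilon/2$.

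Let $A$ be active. By (1), $\mathcal C_{D_A}(\beta\sigma)\subseteq\mathcal C_D(\sigma)$. Since $D_A\le D/\lambda$, the assumed cover is an $\alpha$-cover under $D_A$. The instance $(D_A,c^*)$ is fully compatible, and both labels have probability at least $\epsilon'$. Hence the output $h$ of $W$ has covariance at least $\alpha\epsilon'/2$ with $c^*$ under $D_A$.

Passing to $D(\cdot\mid A)$ changes this covariance by at most $3\beta$, leaving at least $\alpha\epsilon'/4$. Splitting $A$ lowers $V$ by
$$D(A)\,\frac{\mathrm{Cov}(h,c^*\mid A)^2}{\mathrm{Var}(h\mid A)}\ge4D(A)\Big(\frac{\alpha\epsilon'}4\Big)^2.$$
Splitting never raises $V$. Thus $V(\Pi')\le V(\Pi)$ always, and $V(\Pi')\le V(\Pi)-\Delta$ if $V(\Pi)>\epsilon/4$.

Rounding moves the estimate by at most $\sqrt{\Delta/8}$. So the next partition has
$$V(\Pi_{\rm next})\le\mathbf E[(c^*-F)^2]\le V(\Pi')+\Delta/2.$$
Initially $V\le1/4$, so some round begins with $V\le\epsilon/4$. In that round $F$ has squared error at most $\epsilon/2$, and its threshold has error at most $2\epsilon$. Validation returns a hypothesis of error at most $3\epsilon$. □

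## 5. HARDNESS RESULTS

### 5.1 A Family of Codewords

All three separations encode an NP witness in the target. Fix a prime $q$ and let $\ell>4q$. Let $\mathbb F$ be the smallest field of characteristic $q$ with more than $16\ell^9$ elements, and let $\mathrm{Tr}:\mathbb F\to\mathbb F_q$ be the trace. Put $\Omega=\mathbb F\times\mathbb F\times\mathbb F_q$, so that $|\Omega|=O(\ell^{18})$. For $w\in\{0,1\}^\ell$, define
$$p_w(a)=\sum_{i=1}^{\ell}w_ia^{i-1},\qquad g_w(a,r,y)=\mathbf 1[\mathrm{Tr}(r\,p_w(a))=y].$$
Each $g_w$ equals $1$ on exactly a $1/q$ fraction of $\Omega$. Let $\Phi$ be the set of circuits with $\ell$ inputs and size at most $\ell^3$. The next two lemmas are proved in Appendix B.

**LEMMA 13.** *For $w\neq w'$, the functions $g_w$ and $g_{w'}$ differ on at least a $1/(2q)$ fraction of $\Omega$. Given $\psi:\Omega\to[0,1]$, one can list in polynomial time all $w$ with*
$$\mathbf E_{z\in\Omega}\big[\psi(z)(g_w(z)-1/q)\big]\ge\ell^{-2}.$$

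**LEMMA 14.** *Fix $\eta>0$. Suppose that a polynomial-time algorithm is given any $\phi\in\Phi$ with a unique satisfying assignment $w$, and reads at most $m(\ell)$ values of $g_w$. Suppose that, with probability at least $1/2$, it outputs a function that differs from $g_w$ on at most a $1/q-\eta$ fraction of $\Omega$.*

*If $m(\ell)=O(\log\ell)$, then* NP = RP*. If $m(\ell)\le\ell^{1-c}$ for a constant $c>0$, then* NP $\subseteq$ coNP/poly.

By *memorization* we mean predicting the observed labels on $\Omega$ and predicting $0$ elsewhere. It learns every target below with $\mathrm{poly}(\ell,1/\epsilon,1/\delta)$ labels.

### 5.2 The Slack

**THEOREM 15.** *For every rational $s\in(0,1]$, there is a pair $(\mathcal C,\chi)$ with $\chi$ computable in polynomial time such that:*

*(a) It has a weak learner with advantage $\min(\tau/(2s),1/4)$.*

*(b) Unless* NP = RP*, for every $\sigma<s$ there is an $\epsilon>0$ for which no polynomial-time algorithm with $O(\log n)$ labels reaches error $\epsilon$, with probability $1/2$, on all fully compatible instances with $\mathcal C_D(\sigma)=\{c^*\}$.*

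PROOF. Take $q=2$ and $\mathcal X=\Omega\cup\Phi$. Let $f_w$ equal $g_w$ on $\Omega$ and $0$ on $\Phi$, and let $\mathcal C=\{f_w\}$, so that $n=\ell$. The incompatibility $1-\chi(f_w,x)$ is $0$ for $x\in\Omega$, and $s(1-\phi(w))$ for $x=\phi\in\Phi$.

For (a), use memorization if $k\ge\ell$. If $k<\ell$, some hypothesis has incompatibility above $\tau$, so $D(\Phi)>\tau/s$. Predict $0$ on $\Phi$ and a random constant on $\Omega$. The expected error is $D(\Omega)/2<1/2-\tau/(2s)$.

For (b), fix a rational $\rho\in(\sigma/s,1)$. Given $\phi$ with a unique satisfying assignment $w$, put mass $\rho$ on $\phi$ and spread the rest uniformly over $\Omega$. Then $\mathcal C_D(\sigma)=\{f_w\}$. Unlabeled examples can be generated from $\phi$ alone. A hypothesis of error $(1-\rho)/4$ differs from $g_w$ on at most a quarter of $\Omega$. Apply Lemma 14. □

**Interpretation:** For rational $\gamma\le1/4$ and $\tau\le 2\gamma$, take $s=\tau/(2\gamma)$. This shows that the threshold in Corollary 7 is exact, including its constant. Unless NP = RP, the pair is not efficiently $\mathrm{PAC_{SSL}}$-learnable, so Theorem 8 cannot allow $a=1$.

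**THEOREM 16.** *For every rational $s\in(0,1/2)$, there is a pair $(\mathcal C,\chi)$ with $\chi$ computable in polynomial time such that:*

*(a) A polynomial-time algorithm, given $k$ and using $\mathrm{poly}(k)$ labels, has expected error at most $s$ whenever $|\mathcal C_D(unl_D(c^*))|\le2^k$.*

*(b) Unless* NP = RP*, for every rational $t\in(0,s/3]$, no polynomial-time algorithm with $O(\log n)$ labels reaches error $t/4$, with probability $1/2$, on all instances with $unl_D(c^*)=t$ and $\mathcal C_D(2s/3)=\{c^*\}$.*

PROOF. Keep $\mathcal X$ and the functions $f_w$ from Theorem 15. Add the functions $\bar f_w$ that equal $1-g_w$ on $\Omega$ and $0$ on $\Phi$. These are new functions, because $g_w(0,0,0)=1$ for all $w$. Give $f_w$ incompatibility $1$ on $\Omega$ and $s(1-\phi(w))$ at $\phi$. Give $\bar f_w$ incompatibility $0$ on $\Omega$ and $s$ on $\Phi$.

For (a), use memorization if $k\ge\ell$. All $2^\ell$ functions $\bar f_w$ have the same incompatibility, which is at most $s$. So if $k<\ell$, the target is strictly more compatible than they are. It is then some $f_w$, and $D(\Omega)\le unl_D(c^*)<s$. The zero function has error below $s$.

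For (b), spread mass $t$ uniformly over $\Omega$, and put the rest on a circuit with a unique satisfying assignment $w$. Then $unl_D(f_w)=t$. Every other hypothesis has incompatibility at least $s(1-t)>2s/3$. Apply Lemma 14 as before. □

**Interpretation:** Fix $s$, and let $t$ be small and $\epsilon=t/4$. The slack needed for boosting stays bounded away from zero. So the term $t/\epsilon$ in Corollary 10 cannot be replaced by $t/\epsilon^{1-c}$ for any $c>0$.

### 5.3 Failure of Boosting at the Cover Bound

**THEOREM 17.** *For every prime $q$, there is a pair $(\mathcal C,\chi)$, with $\chi$ Boolean and computable in polynomial time, such that:*

*(a) An algorithm working at the cover bound reaches error $1/q+\epsilon$.*

*(b) Fix $\eta>0$. Consider the fully compatible instances for which $\mathcal C_D(\sigma)$ has an $n^{-1/20}$-cover of size one for every $\sigma<1$. Suppose that a polynomial-time algorithm reaches error $1/q-\eta$ on all of them with probability $1/2$. If it uses $O(\log n)$ labels, then* NP = RP*. If it uses at most $n^{1/20}$ labels, then* NP $\subseteq$ coNP/poly.

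*In particular, unless* NP = RP*, no algorithm working at the cover bound reaches a constant error below $1/q$.*

PROOF. Let $\mathcal X=\Omega\times\Phi$. Let $\mathcal C$ consist of all Boolean functions of the first coordinate, so that $n=|\Omega|$. Put $d=\lfloor n/\ell\rfloor$. Define $\chi(f,(z,\phi))=1$ exactly when $f$ differs in at most $d$ places from some $g_w$ with $\phi(w)=1$.

By Lemma 13 and $\ell>4q$, at most one $g_w$ is this close to $f$. For that $w$,
$$\mathbf E[f\,(g_w-1/q)]\ge1/(2q)-1/\ell\ge\ell^{-2}.$$
So Lemma 13 finds it, and $\chi$ is computable in polynomial time.

*Proof of (b).* Let $\phi$ have a unique satisfying assignment $w$. Let $D$ be uniform on $\Omega\times\{\phi\}$ and let $c^*=g_w$. For $\sigma<1$, the set $\mathcal C_D(\sigma)$ is the Hamming ball of radius $d$ about $g_w$. Its center covers it at radius $1/\ell$. For large $\ell$ we have $n^{1/20}\le\ell^{0.95}$. So the instance is of the stated kind, and Lemma 14 applies.

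For fixed $\epsilon,\sigma,\delta$ and large $\ell$, an algorithm at the cover bound can be run on these instances with $k=1$. It then uses $O(1)$ labels. This gives the last assertion of the theorem.

*Proof of (a).* Take $b=6$ in Definition 4 and put $\xi=\epsilon/64$. Then $\mathcal C_D(\sigma)$ has a $\xi$-cover of size at most $2^k$. Put $j=\lceil k/\xi\rceil$. If $\ell\le2j$, memorization is within the label budget. Assume from now on that $\ell>2j$. Then $\xi>2/\ell$ and $d\geq\ell>2j$.

Draw a polynomial-size unlabeled sample $U$, and let $\mu$ be its empirical distribution on $\Omega$. With probability at least $1-\delta/2$, the distribution $\mu$ is within $\xi$ of the true marginal in total variation, and $\mathcal C_{\overline U}(0)\subseteq\mathcal C_D(\sigma)$. In that event,
$$\mathcal C_{\overline U}(0)\text{ has a }2\xi\text{-cover of size at most }2^k\text{ under }\mu.\tag{2}$$
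Let $g_w$ be the codeword within distance $d$ of $c^*$. By full compatibility, $w$ satisfies every circuit in $U$. So $\mathcal C_{\overline U}(0)$ contains the whole Hamming ball of radius $d$ about $g_w$.

Order $\Omega$ by decreasing $\mu$-mass. Call the first $j$ points the *head*, the next $d-j$ the *middle*, and the rest the *tail*.

We claim that the middle has mass $\nu\le8\xi$. Replace the values of $g_w$ on the middle by independent fair bits. The resulting function lies in $\mathcal C_{\overline U}(0)$. Each middle point has mass at most $1/j$. By Hoeffding's inequality, the function is therefore within distance $\nu/4$ of any fixed function with probability at most $e^{-\nu j/8}$. If $\nu>8\xi$, then $\nu/4>2\xi$ and this probability is below $2^{-k}$. That contradicts (2), proving the claim.

Any $d$ points outside the head thus have total mass at most $\nu d/(d-j)\le16\xi$. In particular, outside the head, $c^*$ and $g_w$ differ on mass at most $16\xi$.

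The algorithm forms candidates as follows.

1. Apply Lemma 13 to the function $\psi$ that equals $d\cdot\mu(z)$ on the tail and $0$ elsewhere. Its values lie in $[0,1]$.
2. Discard the listed codewords that are not in $\mathcal C_{\overline U}(0)$.
3. Keep a maximal subset whose pairwise $\mu$-distances exceed $4\xi$. By (2), it has at most $2^k$ members. Add the zero function.

Let $\mathcal H$ consist of the functions that are arbitrary on the head and agree with a candidate elsewhere. Then $|\mathcal H|\le2^j(2^k+1)$. We distinguish two cases according to
$$\Gamma=\sum_{z\in\text{tail}}\mu(z)\big(g_w(z)-1/q\big).$$

If $\Gamma>\xi$, then $\mathbf E[\psi\,(g_w-1/q)]=\Gamma d/n>\xi/(2\ell)>\ell^{-2}$. So $g_w$ is listed and survives step 2. Some candidate is within $4\xi$ of it, and some member of $\mathcal H$ has $\mu$-error at most $20\xi$.

If $\Gamma\le\xi$, then $g_w$ is positive on mass at most $1/q+9\xi$ outside the head. So the zero candidate gives a member of $\mathcal H$ with $\mu$-error at most $1/q+25\xi$.

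In both cases $\mathcal H$ contains a function of true error at most $1/q+26\xi\le1/q+\epsilon/2$. Minimize the empirical error over $\mathcal H$ on $O((j+k+\log(1/\delta))/\epsilon^2)$ labeled examples. Except with probability $\delta/2$, the result has error at most $1/q+\epsilon$. The minimization takes polynomial time: use the majority label at each head point and try every candidate elsewhere. □

**Interpretation:** Take $q=101$. One efficient algorithm reaches 99% accuracy on every fully compatible instance, within the cover budget. Unless NP $\subseteq$ coNP/poly, reaching 99.5% efficiently takes $n^{\Omega(1)}$ labels, even on instances where an unbounded learner needs none. So the two kinds of sample bound in [Balcan and Blum 2010] lead to different theories of efficient learning.

## 6. RELATED MODELS

### 6.1 Connections to Boosting

The boosters of Schapire [1990] and Freund [1995] select the weak learner's examples using their labels. Applied directly, they give a label bound that grows with the learner's *total* sample size. Boosters that relabel examples [Kalai and Kanade 2009; Feldman 2010] preserve the marginal distribution. They require an agnostic weak learner, which must handle labels that are not given by any member of $\mathcal C$. Our weak learners only see correct labels.

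Several algorithms use unlabeled data inside a boosting objective [Collins and Singer 1999; Bennett et al. 2002; Leskes 2005]. They build a semi-supervised method from supervised base learners. Our question is whether a base learner's own label savings survive boosting.

### 6.2 Connections to Transductive Prediction and Refutation

Treating the test point as a random member of a sample is the idea behind the one-inclusion algorithm [Haussler et al. 1994]. Alon et al. [2021] combine that algorithm with boosting and compression. The construction closest to ours is that of Dughmi and Pour [2026], who run a fixed-distribution learner on a pool containing the test point. Their learner is information-theoretic, and their pool contains the whole unlabeled sample.

In Theorem 6, the list carries the reweighting and the original distribution separately carries the compatibility constraints. This is what lets the list be much shorter than the unlabeled sample.

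Vadhan [2017] proved that ordinary PAC learning is equivalent to refutation, and Kothari and Livni [2018] proved an agnostic counterpart. Condition (iii) of Theorem 8 adapts Vadhan's equivalence to a label budget that depends on the distribution and can be far below $\log|\mathcal C|$.

### 6.3 Relationship to Other Work on Unlabeled Data

Ben-David et al. [2008], Darnstädt et al. [2013] and Golovnev et al. [2019] study the statistical value of knowing the distribution. Corollary 11 concerns its worst-case value to polynomial-time learners.

Dughmi and Pour [2026] show that polynomially many calls to an empirical risk minimizer may not suffice to attain the optimal fixed-distribution label complexity. Their class, like ours in Theorem 17, uses sparse perturbations that leave the cover small. Theorem 17 concerns arbitrary polynomial-time algorithms, and pairs the hardness with an algorithm that succeeds above the error threshold. Encoding NP witnesses with list-decodable codes goes back to Kumar and Sivakumar [1999].

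## 7. CONCLUSIONS

For fully compatible targets, label savings that come from *eliminating* hypotheses survive boosting, as long as the advantage exceeds the slack. Savings that come from treating similar hypotheses as equal need not survive, unless NP = RP. For those, the appropriate weak notion is weak usefulness.

### 7.1 Open Problems and Future Directions

Theorem 8 is a general criterion, and we have not used it to settle the learnability of any particular natural pair. It would be interesting to find a pair for which a refuter is the only known route to an efficient learner. We also do not know whether the separation in Theorem 17 occurs for margins or co-training, or whether the factor $\gamma^{-3}$ in our label bounds can be reduced.

## A. STANDARD RESULTS

Besides the Chernoff and Hoeffding bounds, we use the following.

**THEOREM 18** [Kale 2007; Barak et al. 2009]. *There is a polynomial-time booster that, on $N$ labeled examples, uses only distributions with all masses at most $1/(\epsilon N)$. If each round supplies a hypothesis of error at most $1/2-\gamma$ under the current distribution, then after $O(\gamma^{-2}\log(1/\epsilon))$ rounds the majority vote makes at most $\epsilon N$ mistakes.*

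**THEOREM 19** [Guruswami and Sudan 1999]. *Given $L$ distinct points of $\mathbb F^2$, one can find in time $\mathrm{poly}(L,|\mathbb F|)$ all polynomials of degree at most $\ell$ whose graphs contain more than $\sqrt{\ell L}$ of them.*

**THEOREM 20** [Valiant and Vazirani 1986]. *Given a satisfiable formula on $\ell$ variables, one can efficiently add $O(\ell)$ random parity constraints so that, with probability $\Omega(1/\ell)$, exactly one satisfying assignment remains.*

**THEOREM 21** [Drucker 2013]. *Let $c>0$. Suppose that a randomized polynomial-time algorithm finds a satisfying assignment of every satisfiable 3CNF formula of description length $\ell$ with probability at least $2^{-\ell^{1-c}}$. Then* NP $\subseteq$ coNP/poly.

## B. ADDITIONAL PROOFS

PROOF OF LEMMA 13. This is the usual decoding argument for a Reed–Solomon code concatenated with a Hadamard code. For $v\in\mathbb F$, put
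$$e_v(r,y)=\mathbf 1[\mathrm{Tr}(rv)=y]-1/q.$$
If $v\ne v'$, then $\mathrm{Tr}(r(v-v'))$ is uniform for uniform $r$. So the two indicators are both $1$ with probability $1/q^2$. It follows that the functions $e_v$ are orthogonal, and that two distinct indicators disagree with probability $2/q-2/q^2\ge1/q$. Distinct polynomials $p_w$ differ on more than half of $\mathbb F$. This gives the distance bound.

Put $\zeta=\ell^{-2}$ and $\psi_a=\psi(a,\cdot,\cdot)$. Each $e_v$ has norm at most $1$, so Bessel's inequality gives $\sum_v\langle\psi_a,e_v\rangle^2\le1$. Hence at most $4|\mathbb F|/\zeta^2$ pairs $(a,v)$ satisfy $\langle\psi_a,e_v\rangle\ge\zeta/2$. We find them by enumeration.

If $w$ satisfies the inequality in the lemma, then $\langle\psi_a,e_{p_w(a)}\rangle$ has average at least $\zeta$ and never exceeds $1$. So the graph of $p_w$ contains at least $\zeta|\mathbb F|/2$ of these pairs. Since $|\mathbb F|>16\ell/\zeta^4$, this number exceeds $\sqrt{4\ell|\mathbb F|/\zeta^2}$. Apply Theorem 19 and check each polynomial returned. □

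PROOF OF LEMMA 14. View a satisfiable 3CNF formula of length $\ell$ as a formula on $\ell$ variables. For large $\ell$, Theorem 20 gives a circuit $\phi\in\Phi$ that has a unique satisfying assignment $w$ with probability $\Omega(1/\ell)$. Suppose that it does.

Run the algorithm on $\phi$, answering its requests for values of $g_w$ with fair coins. For each setting of its own random bits, all the answers are correct with probability at least $2^{-m}$. So with probability at least $2^{-m-1}$, its output $h$ is within distance $1/q-\eta$ of $g_w$. In that case,
$$\mathbf E[h\,(g_w-1/q)]\ge\mathbf E[h\,(g_w-1/2)]=\frac{1/q-\Pr[h\ne g_w]}2\ge\frac\eta2.$$
For large $\ell$, Lemma 13 then produces a list containing $w$, and we test each entry against the formula. Small $\ell$ is handled by exhaustive search.

We thus find a satisfying assignment with probability $\Omega(2^{-m}/\ell)$. If $m=O(\log\ell)$, repetition gives NP = RP. If $m\le\ell^{1-c}$, Theorem 21 applies with a smaller positive constant in place of $c$. □
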